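\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\nn}{\mathsf n}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Stationary Bernoulli Trials for the $q$-Binomial Distribution: Uniform Asymptotic Realization, Power-Law Large Deviations, and a Critical Index}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $q$-binomial distribution of Suyari and Scarfone is designed to combine a $q$-Gaussian centre with large deviations governed by the $\alpha$-divergence.
It is defined separately for each number $n$ of trials, which leaves open whether any stationary sequence of trials produces it.
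We say that a sequence generates the distribution if the probability of $k$ successes, divided by the $q$-binomial probability, tends to one uniformly in $0\le k\le n$.
For $1<q<2$ and success probability in $[1/10,9/10]$, we prove that a stationary ergodic generating sequence exists if and only if $q<3/2$, and we construct one that is mixing.
For $1<q<3/2$, a stationary generating sequence exists for every success probability if and only if $q\ge q_c\approx1.2755$, where $q_c$ solves an explicit equation in gamma functions.
These results rest on two general theorems.
The first characterizes, by a linear inequality, all power-law large deviation profiles of stationary positively associated binary sequences.
The second realizes a $q$-exponential family of distributions, from its $q$-Gaussian centre to its endpoints, whenever its profile satisfies that inequality and its width is $n^H$ with $\max\{1/2,(q-1)/(3-q)\}<H<1$ and $1<q<2$.
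\end{abstract}

\maketitle

\section{Introduction}

The binomial distributions for different $n$ all describe one experiment, the repeated tossing of a coin.
For this reason the de Moivre-Laplace theorem and the Large Deviation Principle (LDP) are statements about a stochastic process, and their probabilities can be measured along a single long record.

Suyari and Scarfone \cite{SS26,SS14} proposed a power-law counterpart of this theory.
From the equation $dy/dx=y^q$ they derived a $q$-binomial distribution $b_q(k;n,r)$ whose $q$-logarithm is, to leading order, an $\alpha$-divergence multiplied by $-n^{2-q}$.
Their aim is a microscopic mechanism for $q$-Gaussian statistics.
The trials themselves, however, enter their work as a hypothesis: one assumes Bernoulli variables whose sum has the law $b_q$.

We ask whether one stationary sequence of trials $X_i\in\{0,1\}$ can fulfil this hypothesis asymptotically, in the strong sense that
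\begin{equation}
\max_{0\le k\le n}\left|\frac{P(X_1+\dots+X_n=k)}{b_q(k;n,r)}-1\right|\longrightarrow0 .
\label{goal}
\end{equation}
This single condition prescribes the local limit theorem, all moderate deviations and all large deviations, including their constants.
Stationarity links the laws for different $n$, and we shall see that it sometimes forbids (\ref{goal}).

\subsection{Contributions: From a Family of Distributions to a Process}

We work in the power-law regime $1<q<2$ and proceed in four steps.
\begin{enumerate}
\item[(i)] We determine all limits of $n^\beta P(S_n/n\in dx)$ away from the mean, where $S_n=X_1+\dots+X_n$ and $\beta>0$, for stationary positively associated trials. They are exactly the measures satisfying an explicit linear inequality (Theorem \ref{thm:profile}).
\item[(ii)] We prove a de Moivre-Laplace theorem that is uniform in $k$. It applies to $q$-exponential families with a quadratic minimum and width $n^H$, where $\max\{1/2,(q-1)/(3-q)\}<H<1$. If the inequality in (i) holds, the family is generated by a stationary mixing sequence (Theorem \ref{thm:uniform}).
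\item[(iii)] For $1/10\le r\le9/10$, we deduce that an ergodic sequence satisfying (\ref{goal}) exists exactly when $q<3/2$. Within $1<q<3/2$, a stationary sequence exists for all $r$ exactly when $q\ge q_c\approx1.2755$ (Theorem \ref{thm:main}). The nonexistence statements do not assume association.
\item[(iv)] For $q_c\le q<3/2$, we show that $n^{2-q}$ is the fastest power speed at which stationary trials can obey the local $q$-logarithmic LDP with this $\alpha$-divergence for every $r$ (Corollary \ref{cor:speed}).
\end{enumerate}

\subsection{Related Works and Organization}

The search for a probabilistic origin of $q$-Gaussians includes the $q$-Fourier approach \cite{UTS} and the critical discussion in Ref.~\onlinecite{Hil}.
Exact $q$-Gaussian limits are known for exchangeable models \cite{RST,HTT,HJU}, but an infinite exchangeable sequence is ergodic only when it is i.i.d.
Bagci and Oikonomou \cite{BO} recently obtained Student limits for sums with feedback.
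Thouvenot and Weiss \cite{TW} showed that sums of ergodic two-valued processes can have arbitrary limit laws under an inductively constructed normalization.
The large deviation study of Ruiz and Tsallis \cite{RT} prescribes the law of the sum separately for each $n$.
To our knowledge, none of these works gives an ergodic binary sequence with prescribed power-law point probabilities from the centre to the endpoints.

The closest precedent for (i) is the ``infinite density'' of a L\'evy walk, computed from the velocity law by Rebenshtok, Denisov, H\"anggi and Barkai \cite{RDHB} and explained by the single big jump principle \cite{VBB}.
The absolutely continuous part of our kernel (\ref{kernel}) appears in their formula.
We invert this transform and prove that positivity of the inverse is necessary for every associated sequence.
The convexity used in that proof is related to the Palm-Khinchin equations \cite{DVJ}.
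Our construction borrows the transparent dead leaves model \cite{GG}, the representation of long memory by rectangular pulses \cite{CM}, and the slowly varying variance of superstatistics \cite{BC}.

Section \ref{sec:prelim} fixes notation and collects tools.
Section \ref{sec:burst} defines the process.
Sections \ref{sec:LDP} and \ref{sec:CLT} prove the two general theorems.
Section \ref{sec:critical} applies them to the $q$-binomial distribution, and Section \ref{sec:conclusion} discusses what remains open.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $1<q<2$ and $0<r<1$, and
\[
a:=2-q,\qquad m:=\frac1{q-1},\qquad \nu:=2m-1=\frac{3-q}{q-1}.
\]
The letter $C$ denotes positive constants independent of $n$ and $k$.
We write $n^{-\infty}$ for a quantity that is $O(n^{-s})$ for every $s$.
An event holds \textit{with overwhelming probability} if its complement has probability $n^{-\infty}$.

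\subsection{The $q$-Binomial Distribution and Its Asymptotic Form}

Let $\ln_qx=(x^{1-q}-1)/(1-q)$, let $\exp_q$ be its inverse, and let $\ln_qn!_q=\sum_{j=1}^n\ln_qj$. For $0\le k\le n$ put
\[
\mathcal L_n(k):=\ln_qn!_q-\ln_qk!_q-\ln_q(n-k)!_q+\frac{k^a\ln_ar+(n-k)^a\ln_a(1-r)}a .
\]
The $q$-binomial distribution is defined in Ref.~\onlinecite{SS26} by $\ln_qb_q(k;n,r)=\mathcal L_n(k)+\ln_qC_q$, where $C_q=C_q(n,r)$ makes the total mass one.
The numerical section of that paper describes a shift by the maximum followed by linear normalization. We read this as the different law
\[
\hat b_q(k;n,r)\propto\exp_q\bigl(\mathcal L_n(k)-\max\mathcal L_n\bigr),
\]
and we treat both. The relevant $\alpha$-divergence, in the normalization of Ref.~\onlinecite{SS26}, is
\[
D_{2-q}(x\|r)=\frac{\Delta(x)}{q-1},\qquad \Delta(x):=1-x^ar^{1-a}-(1-x)^a(1-r)^{1-a}.
\]

\begin{definition}[Regular array]
Let $\max\{1/2,1/\nu\}<H<1$. Let $D$ be continuous on $[0,1]$ and positive away from $r$, with $D(x)\sim\kappa(x-r)^2$ as $x\to r$ for some $\kappa>0$. The regular array with data $(H,D)$ is the family of probability distributions
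\[
b_n(k):=Z_n^{-1}\bigl(1+n^{2-2H}D(k/n)\bigr)^{-m},\qquad0\le k\le n .
\]
Its exponent is $\beta:=(1-H)\nu$.
\end{definition}

Let $\G(x)=A(1+\kappa x^2)^{-m}$ be the normalized $q$-Gaussian density.
Since $D(x)\asymp(x-r)^2$, Riemann sums give $Z_n\sim n^H/A$. With $y=k-nr$, it follows that
\begin{align}
b_n(k)&\asymp n^{-H}\G(y/n^H)\quad\text{for all $k$, with ratio tending to $1$ if }y/n\to0,\label{centre}\\
b_n(k)&\sim A\,n^{-1-\beta}D(k/n)^{-m}\quad\text{if }|y|/n^H\to\infty.\label{tail}
\end{align}

\begin{proposition}[Asymptotic form]
\label{prop:form}
The following statements hold uniformly in $k$. In (i) and (ii), $D$ is a constant multiple of $\Delta$.
\begin{enumerate}
\item[(i)] If $q<3/2$, then $b_q\sim b_n$ for a regular array with $H=q/(3-q)$ and $\beta=m-2$.
\item[(ii)] For $1<q<2$, we have $\hat b_q\sim b_n$ for a regular array with $H=q/2$.
\item[(iii)] If $q\ge3/2$, then $b_q(k;n,r)\ge1/(Cn)$.
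\end{enumerate}
\end{proposition}

\begin{proof}
The sequence $e(k):=\sum_{j=1}^kj^{a-1}-k^a/a$ has a finite limit, and direct substitution gives
\begin{equation}
(1-q)\mathcal L_n(k)=e(n)-e(k)-e(n-k)+\frac{n^a}a\Delta(k/n),\qquad b_q^{1-q}=C_q^{1-q}+(1-q)\mathcal L_n(k).
\label{exact}
\end{equation}

(i) For $H=q/(3-q)$ we have $H/m=a+2H-2$, $1/2<H<1$ and $H\nu=q/(q-1)>1$.
Replace $C_q^{1-q}$ by $Kn^{H/m}$ with $K>0$ fixed. The resulting weights are
\[
(1+o(1))\,n^{-H}\bigl(K+n^{2-2H}\Delta(k/n)/a\bigr)^{-m}.
\]
Their sum decreases in $K$ and converges to a positive multiple of $K^{1/2-m}$.
Hence the normalizing value of $K$ converges to a positive limit.

(ii) On a fixed neighbourhood of $k/n=r$, the terms $e(\cdot)$ in (\ref{exact}) add up to a constant plus $o(1)$.
Outside it they are negligible compared with $n^a\Delta$.
Thus $1+(q-1)(\max\mathcal L_n-\mathcal L_n(k))\sim1+n^a\Delta(k/n)/a$.
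The inequality $q\nu/2>1$ follows from $q<2$.

(iii) Some $k$ has $b_q^{1-q}\le(n+1)^{q-1}$.
By (\ref{exact}), $b_q^{1-q}$ varies with $k$ by $O(n^a)$, and $a\le q-1$.
\end{proof}

\begin{remark}
We do not use the limit theorems stated in Ref.~\onlinecite{SS26}, and ours differ from them in two respects.
The width $n^{q/2}$ belongs to $\hat b_q$ and not to $b_q$.
Also, the LDP stated there for $q<1$ cannot have a nonzero limit, because $\ln_q$ is then bounded on $[0,1]$.
\end{remark}

\subsection{Trials, Profiles and Admissibility}

A \textit{sequence of trials with bias $r$} is a stationary $\{0,1\}$-valued sequence $(X_i)_{i\in\mathbb Z}$ with $P(X_i=1)=r$.
It \textit{generates} an array $b_n$ if $P(S_n=k)/b_n(k)\to1$ uniformly in $0\le k\le n$.
It is \textit{associated} \cite{EPW} if any two increasing functions of finitely many $X_i$ have nonnegative covariance.
It is a \textit{factor of an i.i.d. sequence} if it is a measurable function of such a sequence that commutes with the shift.
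Such factors are mixing in the sense of ergodic theory, and therefore ergodic.

\begin{definition}[Profile]
Let $\beta>0$, and let $\mu$ be a measure on $[0,1]\setminus\{r\}$ that is finite outside each neighbourhood of $r$.
A sequence of trials with bias $r$ has $\beta$-profile $\mu$ if
\[
n^\beta E\varphi(S_n/n)\longrightarrow\int\varphi\,d\mu
\]
for every continuous $\varphi$ vanishing near $r$.
\end{definition}

The profile is the power-law substitute for a rate function.
By (\ref{tail}), a sequence generating a regular array has $\beta$-profile $AD(x)^{-m}dx$.

For $c\in\{0,1\}$, let $\mu_c$ be the part of $\mu$ between $r$ and $c$, written in the coordinate $u=(x-r)/(c-r)\in(0,1]$.
For a measure $\pi$ on $(0,1]$ that is finite away from $0$, define
\begin{equation}
\R_\beta\pi(du):=\pi(du)+\frac\beta{u^2}\left(\int_{(u,1]}\bigl[(\beta-1)z-(\beta+1)u\bigr]\pi(dz)\right)du .
\label{Rdef}
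\end{equation}
We use the same symbol for the action on densities.

\begin{definition}[Admissibility]
The measure $\mu$ is $\beta$-admissible if $\R_\beta\mu_0\ge0$ and $\R_\beta\mu_1\ge0$.
\end{definition}

To interpret $\R_\beta$, give the intervals $[t,t+L)$ the measure $\beta(\beta+1)L^{-2-\beta}dt\,dL$, and let $s$ be the length of the overlap with $[0,1]$.
Intervals containing $[0,1]$ have total mass $1$.
Those inside $[0,1]$ contribute $\beta(\beta+1)(1-s)s^{-2-\beta}ds$, and those containing exactly one endpoint contribute $2\beta s^{-1-\beta}ds$.
The overlap is therefore distributed on $(0,1]$ according to
\begin{equation}
\K(ds)=\delta_1(ds)+\bigl[\beta(\beta+1)s^{-2-\beta}-\beta(\beta-1)s^{-1-\beta}\bigr]ds .
\label{kernel}
\end{equation}

\begin{lemma}[Inversion]
\label{lem:inversion}
For bounded measurable $\varphi$ vanishing near $0$,
\[
\iint\varphi(su)\,\K(ds)\,\R_\beta\pi(du)=\int\varphi\,d\pi .
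\]
In particular, if $\pi$ has a continuous density $g$, then
\begin{equation}
g(u)=\int_{[u,1]}s^{-1}(\R_\beta g)(u/s)\,\K(ds),\qquad0<u\le1 .
\label{inversion}
\end{equation}
\end{lemma}

\begin{proof}
Neither side depends on $\pi$ near $0$, so we may take $\pi$ finite. For $p>1+\beta$, integration gives
\[
\int s^p\K(ds)=\frac{p(p-1)}{(p-\beta)(p-\beta-1)},\qquad
\int u^p\,\R_\beta\pi(du)=\frac{(p-\beta)(p-\beta-1)}{p(p-1)}\int u^p\pi(du).
\]
Thus the identity holds for $\varphi(u)=u^p$.
After multiplication by $u^{2+\beta}$, the two sides are finite signed measures on $(0,1]$ with the same moments, so they coincide.
Both sides of (\ref{inversion}) are continuous on $(0,1]$.
\end{proof}

\subsection{Probabilistic Tools}

Besides Hoeffding's inequality, we use three published results. Here $\nn_v$ is the centred Gaussian density with variance $v$.
\begin{enumerate}
\item[(P1)] Let $S$ be a sum of independent Bernoulli variables with variance $v$. Then $|P(S=k)-\nn_v(k-ES)|\le C/v$ with a universal constant, and $S$ is unimodal with a mode within distance $1$ of $ES$ \cite{Pit}. The latter fact implies $P(S=k)\le2/(1+|k-ES|)$.
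\item[(P2)] Let $F$ be a bounded function of a Poisson process with intensity $\lambda$. Suppose that adding a point $B$ changes $F$ by at most $M(B)\le\zeta$, and that $\int M^2d\lambda\le v$. Then \cite{Wu}
\[
P(|F-EF|>t)\le2\exp\left[-\frac t{2\zeta}\ln\left(1+\frac{\zeta t}v\right)\right].
\]
\item[(P3)] Two bounded functions of a Poisson process are nonnegatively correlated if both increase under addition of points in a given set and decrease under addition of points in its complement (the Harris-FKG inequality \cite{LP}).
\end{enumerate}

\section{Bernoulli Trials Driven by Bursts}
\label{sec:burst}

A \textit{burst} $B=(t,L,u,c)$ has a starting time $t\in\mathbb R$, a length $L$, a strength $u\in(0,1]$ and a colour $c\in\{0,1\}$.
It \textit{covers} the integers in $[t,t+L)$ and \textit{hits} each of them independently with probability $u$.

Given a $\beta$-admissible $\mu$, put $\rho_c:=\R_\beta\mu_c$. Let $\omega$ be a Poisson process of bursts with intensity
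\begin{equation}
\lambda(dB)=\beta(\beta+1)L^{-2-\beta}\,\one_{\{L\ge L_0\}}\,h(L,u)\,dt\,dL\,\rho_c(du).
\label{intensity}
\end{equation}
Here $L_0\ge2$, and the cutoff $0\le h\le1$ will be chosen so that
\begin{equation}
\sum_c\int_2^\infty\!\!\int L^{-1-\beta}h(L,u)\,\rho_c(du)\,dL<\infty .
\label{coverage}
\end{equation}
Each site is then covered by finitely many bursts.
We take $L_0$ so large that a site is hit with probability less than $\min\{r,1-r\}$.

\begin{definition}[Burst process]
Let $(W_i)$ be a centred factor of an i.i.d. sequence, independent of the bursts, with $|W_i|\le\frac12\min\{r_0,1-r_0\}$.
If some burst hits $i$, let $X_i$ be the colour of the longest one that does.
Otherwise let $X_i$ be an independent toss with success probability $r_0+W_i$.
The constant $r_0$ is fixed by $P(X_i=1)=r$.
\end{definition}

Our choice of $L_0$ gives $r_0\in(0,1)$, and $r_0$ does not depend on $W$.
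Grouping the bursts by $\lfloor t\rfloor$ shows that $X$ is a factor of an i.i.d. sequence.

Given $\omega$ and $W$, the $X_i$ are independent, with success probabilities
\[
f_i=f_i^0(\omega)+T_i(\omega)W_i,\qquad T_i(\omega):=\prod_{B\text{ covers }i}(1-u).
\]
We have $Ef_i^0=r$ and $\theta:=ET_i>0$.
Adding a burst changes $f_i$, $f_i^0$ and $T_i$ only at the sites it covers. The change is at most $u$ and is linear in $u$.

Fix the window $\{1,\dots,n\}$ and write $\bar f=\sum_{i=1}^nf_i$.
Let $\ell(B)$ be the number of window sites covered by $B$, and call $M(B):=u\,\ell(B)$ its \textit{mass}.
Given a threshold $\zeta$, a burst is \textit{big} if $M(B)>\zeta$.
Let $\Lambda:=\lambda(M>\zeta)$, and let $\omega_s$ consist of the bursts that are not big.
Conditioning on the number of big bursts gives
\begin{equation}
P(S_n=k)=e^{-\Lambda}\sum_{J\ge0}\frac{Q_J(k)}{J!},\qquad
Q_J(k):=\int_{\{M>\zeta\}^J}P\bigl(S_n(\omega_s+B_1+\dots+B_J)=k\bigr)\,d\lambda^{J}.
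\label{expansion}
\end{equation}

Adding one burst $B$, with all other hits and tosses fixed, gives
\begin{equation}
S_n(\omega_s+B)=S_n(\omega_s)+(2c-1)\,\mathrm{Bin}(N,u).
\label{addone}
\end{equation}
Here $N\le\ell(B)$ counts the covered window sites that have outcome $1-c$ under $\omega_s$ and are not hit by a longer burst. It does not depend on $u$.

\begin{lemma}[One long burst]
\label{lem:one}
Suppose $\Lambda\to0$. Let $B=(nt,nL,u,c)$, where $t,L$ are fixed and $[t,t+L)$ has overlap $s$ with $[0,1]$.
With probability tending to one, no longer burst meets the window. Moreover, $N/n\to|c-r|s$ in probability.
\end{lemma}

\begin{proof}
A burst of length $L'>nL$ meets the window only if it starts in an interval of length $n+L'\le(1+1/L)L'$.
The expected number of such bursts is therefore bounded by a multiple of the tail of the integral (\ref{coverage}).
Also, $\omega_s$ and $\omega$ agree on the window with probability $e^{-\Lambda}\to1$.
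The ergodic theorem for $X$ now gives the second claim.
\end{proof}

\section{Characterization of Power-Law Large Deviations}
\label{sec:LDP}

\begin{theorem}[Profiles of associated trials]
\label{thm:profile}
Let $\beta>0$, and let $\mu$ be a measure on $[0,1]\setminus\{r\}$ that is finite outside each neighbourhood of $r$.
There is an associated sequence of trials with bias $r$ and $\beta$-profile $\mu$ if and only if $\mu$ is $\beta$-admissible.
In that case the sequence can be chosen to be a factor of an i.i.d. sequence.
\end{theorem}

\begin{proof}
\textit{Necessity:}
Fix $c$. The variables $\xi_i=(X_i-r)/(c-r)$ are bounded, centred and associated.
Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$, and put $\Psi(z)=\int(z-u)_+\psi(u)\,du$.
For rational $t>0$, along those $n$ for which $nt$ is an integer,
\[
n^\beta E\,\Psi\Bigl(\frac1n\sum_{i=1}^{nt}\xi_i\Bigr)\longrightarrow F(t):=t^{-\beta}\int\Psi(tu)\,\mu_c(du).
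\]
Let $\eta>0$ be small and rational. Let $A_1,A_2,A_3$ be the sums of $\xi_i/n$ over three consecutive blocks of lengths $\eta n$, $n$ and $\eta n$. Then
\begin{equation}
\Psi(A_1+A_2+A_3)-\Psi(A_1+A_2)-\Psi(A_2+A_3)+\Psi(A_2)=\int_0^{A_1}\!\!\int_0^{A_3}\psi(A_2+v+w)\,dw\,dv .
\label{second}
\end{equation}
The right side is nonnegative when $A_1A_3\ge0$.
For small $\eta$ it vanishes unless $A_2\ge\varepsilon$, where $\varepsilon>0$ depends only on $\psi$.
It is therefore at least $-C(A_1^-+A_3^-)\one_{\{A_2\ge\varepsilon\}}$, where $A^-=\max\{-A,0\}$.
By association,
\[
E\bigl[(A_1^-+A_3^-)\one_{\{A_2\ge\varepsilon\}}\bigr]\le E[A_1^-+A_3^-]\,P(A_2\ge\varepsilon)=o(1)\,O(n^{-\beta}),
\]
since the existence of a profile implies $S_n/n\to r$ in probability.
Taking expectations in (\ref{second}) and using stationarity gives $F(1+2\eta)-2F(1+\eta)+F(1)\ge0$. Hence
\[
0\le F''(1)=\int\bigl[u^2\Psi''-2\beta u\Psi'+\beta(\beta+1)\Psi\bigr]d\mu_c=\int u^2\psi(u)\,\R_\beta\mu_c(du),
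\]
where the last step is Fubini's theorem. As $\psi$ is arbitrary, $\R_\beta\mu_c\ge0$.

\textit{Sufficiency:}
Put $\delta=\beta/(8+4\beta)$. Use the burst process with $W=0$ and
\[
h(L,u)=\one\{(\rho_0+\rho_1)([u,1])\le L^\delta\}.
\]
Then $\int h\,d\rho_c\le L^\delta$, so (\ref{coverage}) holds.
Regard the hits as marks of the bursts.
Adding a burst of colour $1$ can only increase $X$, and adding one of colour $0$ can only decrease it.
The sequence is also increasing in the independent tosses.
By (P3) and the association of independent variables, $X$ is associated.

Take $\zeta=n^{1-\delta}$. Big bursts have length at least $\zeta-1$, so
\[
\Lambda\le C\int_{\zeta-1}^\infty(n+L)L^{-2-\beta+\delta}dL\le Cn^{-\beta+\delta(2+\beta)}=Cn^{-3\beta/4}.
\]
Thus two or more big bursts occur with probability $o(n^{-\beta})$.
Moreover $E\bar f(\omega_s)=nr+O(n\Lambda)$, and $\int_{M\le\zeta}M^2d\lambda\le\zeta\int M\,d\lambda\le C\zeta n$.
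By (P2), for every $\varepsilon>0$ we have $|\bar f(\omega_s)-nr|\le\varepsilon n$ with overwhelming probability.

Let $\varphi$ vanish within distance $3\varepsilon$ of $r$.
By Hoeffding's inequality, configurations with no big burst, or with only one and that of mass at most $\varepsilon n$, contribute $n^{-\infty}$ to $E\varphi(S_n/n)$. Therefore
\[
E\varphi(S_n/n)=e^{-\Lambda}\int_{M>\varepsilon n}E\varphi\bigl(S_n(\omega_s+B)/n\bigr)\,\lambda(dB)+o(n^{-\beta}).
\]
Replacing $(t,L)$ by $(nt,nL)$ produces the factor $n^{-\beta}$.
The domain of integration then lies in $\{u>\varepsilon,\ s>\varepsilon/2\}$, which has finite measure.
For fixed $(t,L,u,c)$ the cutoffs in (\ref{intensity}) eventually equal one.
By (\ref{addone}) and Lemma \ref{lem:one}, $S_n(\omega_s+B)/n\to r+su(c-r)$ in probability.
Dominated convergence and Lemma \ref{lem:inversion} give
\[
n^\beta E\varphi(S_n/n)\longrightarrow\sum_c\iint\varphi\bigl(r+su(c-r)\bigr)\K(ds)\,\rho_c(du)=\int\varphi\,d\mu .\qedhere
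\]
\end{proof}

Without association, the same inequality holds with the origin moved from $r$ to $0$.

\begin{proposition}[Constraint on all stationary trials]
\label{prop:general}
If a sequence of trials with bias $r$ has $\beta$-profile $\mu$, then $\R_\beta(\mu|_{(r,1]})\ge0$ on $(r,1]$, where $\R_\beta$ acts in the original coordinate $x$.
\end{proposition}

\begin{proof}
Repeat the proof of necessity with $\xi_i=X_i$ and with $\psi$ supported in $(r,\infty)$.
For $t$ near $1$, the function $x\mapsto\Psi(tx)$ vanishes on a neighbourhood of $[0,r]$, so the limit $F(t)$ exists.
Now $A_1,A_3\ge0$, and (\ref{second}) is nonnegative pointwise.
\end{proof}

\section{A Uniform Generalized de Moivre-Laplace Theorem}
\label{sec:CLT}

\begin{theorem}[Uniform realization]
\label{thm:uniform}
Let $b_n$ be a regular array with data $(H,D)$ and exponent $\beta$.
If $D(x)^{-m}dx$ is $\beta$-admissible, then there is a sequence of trials with bias $r$, a factor of an i.i.d. sequence, such that
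\[
\max_{0\le k\le n}\left|\frac{P(S_n=k)}{b_n(k)}-1\right|\longrightarrow0 .
\]
\end{theorem}

The field $W$ will produce the centre of the distribution, and the bursts will produce its tails.
Between these regions $b_n$ is asymptotically a pure power of $|k-nr|$, which either mechanism can produce.
We pass from one to the other gradually on a logarithmic scale, with weights that add up to one.

\subsection{Construction}

Let $\mu=AD^{-m}dx$, and let $g_c$ be the density of $\mu_c$.
The function $u^{1+\nu}g_c(u)$ extends to a positive continuous function on $[0,1]$.
Since $\nu>1$, formula (\ref{Rdef}) shows that $\tilde\rho_c(u):=u^{1+\nu}\rho_c(u)$ also extends continuously to $[0,1]$.

Fix $p$ with $1/H<p<\min\{2,\nu\}$. Then fix $0<\varepsilon<(1-H)/8$ so small that
\[
H_0:=H-\varepsilon(\nu-p)/p\quad\text{satisfies}\quad pH_0>1 .
\]
Let $U$ be uniform on $[\varepsilon,2\varepsilon]$ and put $\chi(t):=P(U>t)$.

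\textit{Bursts.} We choose
\[
h(L,u):=1-\chi\left(\frac{\ln(uL^{1-H})}{\ln L}\right).
\]
This vanishes unless $u>L^{H-1+\varepsilon}$. The integral (\ref{coverage}) is thus at most $C\int_2^\infty L^{-1-\varepsilon\nu}dL<\infty$.

\textit{Variances.} Let $1/\tau$ have the gamma law with shape $\nu/2$ and rate $1/(2\kappa)$. Then
\begin{equation}
E\,\nn_\tau(x)=\G(x),\qquad P(\tau>t)\sim\mathrm{const}\cdot t^{-\nu/2}\quad(t\to\infty),\qquad P(\tau<t)\le Ce^{-1/(Ct)} .
\label{tau}
\end{equation}
For integers $j\ge j_0$, take independent stationary Markov chains $(e_j(i),\tau_j(i),U_j(i))_{i\in\mathbb Z}$.
At each step, chain $j$ is resampled with probability $e^{-j^2}$ and otherwise stays unchanged.
A fresh state consists of a Bernoulli$(1/j)$ variable, a copy of $\tau$ and a copy of $U$, all independent. Put
\[
j^*:=\min\{j'\ge j:e_{j'}(i)=1\},\qquad\sigma_j(i)^2:=\min\bigl\{\tau_{j^*}(i),\,4^{\,jU_{j^*}(i)}\bigr\}.
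\]
The index $j^*$ is almost surely finite, and $\sigma_j(i)\le2^{2\varepsilon j}$.

\textit{Gaussian layers.} Let $G_j$ be independent centred stationary Gaussian sequences, independent of the chains, with covariances
\[
\gamma_j(d)=C_H\int_{2^j}^{2^{j+1}}(1-|d|/L)_+\,L^{2H-3}dL .
\]
Choose $C_H$ so that $\gamma(d):=\sum_j\gamma_j(d)=H(2H-1)|d|^{2H-2}$ for $|d|\ge2^{j_0}$.
Then $\sum_{i,i'=1}^n\gamma(i-i')\sim n^{2H}$. Finally, set
\[
W_i:=\theta^{-1}\sum_{j\ge j_0}\bigl[\sigma_j(i)G_j(i)\bigr]_j ,
\]
where $[\,\cdot\,]_j$ clips its argument at $\pm2^{-j(1-H)/2}$.
For large $j_0$, the field $W$ satisfies the required bound. It is centred by symmetry.
It is a factor of an i.i.d. sequence, because each $G_j$ is a Gaussian moving average and each chain equals its most recent fresh state.

\subsection{Estimates in the Absence of Big Bursts}

Let $k=k_n$ be any sequence with $0\le k\le n$. Put
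\[
y=k-nr,\qquad Y=\max\{|y|,n^H\},\qquad z=Y/n^H,\qquad\chi_n=\chi(\ln z/\ln n).
\]
By (\ref{centre}), $b_n(k)\asymp z^{-\nu}/Y$, so errors of size $n^{-\infty}$ are negligible. Fix
\[
\eta=\frac{H-H_0}2,\qquad0<\delta<\min\left\{\frac\eta{4\nu+2},\ \frac{2H-1}4\right\},\qquad\zeta=Yn^{-\delta}.
\]

For each of the pairs $(p',H')=(\nu,H)$ and $(p',H')=(p,H_0)$, we have
\begin{equation}
\lambda(dB)\le C\,L^{-2-(1-H')p'}u^{-1-p'}dt\,dL\,du .
\label{dominate}
\end{equation}
The first case holds because $\tilde\rho_c$ is bounded. The second then follows from $u>L^{H-1+\varepsilon}$.
Also $\int\ell^{p'}dt\le C\min\{L,n\}^{p'}\max\{L,n\}$ for $L\ge2$, and $p'H'>1$. Hence, for $w>0$,
\begin{equation}
\lambda(M>w)\le C\iint_{L\ge2}L^{-2-(1-H')p'}(\ell/w)^{p'}dt\,dL\le C\bigl(n^{H'}/w\bigr)^{p'}.
\label{masstail}
\end{equation}
In particular $\Lambda\le C\min\{\Lambda_1,\Lambda_2\}\to0$, where
\[
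\Lambda_1:=(n^H/\zeta)^\nu=n^{\nu\delta}z^{-\nu},\qquad\Lambda_2:=(n^{H_0}/\zeta)^p\le n^{-\eta}.
\]

In this subsection $T_i$ and $f_i^0$ are evaluated at $\omega_s$.
Call layer $j$ \textit{high} if $2^j>n^\delta$ and \textit{low} otherwise.
Let $f_i^*$ be $f_i(\omega_s)$ with the high layers omitted, and let $\bar f^*=\sum_{i=1}^nf_i^*$.
Let $\mathcal F$ be generated by $\omega_s$, all the Markov chains, and the low layers. With $\sigma_j:=\sigma_j(1)$, put
\[
\xi:=\theta^{-1}\sum_{j\text{ high}}\sigma_j\sum_{i=1}^nT_iG_j(i),\qquad
w_j:=\theta^{-2}n^{-2H}\sum_{i,i'=1}^nT_iT_{i'}\gamma_j(i-i').
\]
Given $\mathcal F$, the variable $\xi$ is centred Gaussian with variance $\Sigma^2=n^{2H}V$, where $V:=\sum w_j\sigma_j^2$.
Sums involving $w_j$ run over the high layers. The weights $w_j$ are independent of the $\sigma_j$.

\begin{lemma}
\label{lem:small}
We have $0\le w_j\le C2^{-|j-\log_2n|/C}$, and $\sum w_j\to1$ in probability.
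With overwhelming probability, $\bar f(\omega_s)=\bar f^*+\xi$ and the following $\mathcal F$-measurable inequalities hold:
\begin{equation}
|\bar f^*-nr|\le2\zeta\ln n,\qquad\sum_{i=1}^nT_i\ge\frac{\theta n}2,\qquad\sum w_j\ge\frac1C,\qquad\Sigma\ge\frac{n^H}{\ln n}.
\label{good}
\end{equation}
\end{lemma}

\begin{proof}
The bound on $w_j$ follows from $\sum_{i,i'}\gamma_j(i-i')\le Cn\min\{n,2^j\}2^{(2H-2)j}$.
It also shows that the low layers have total weight $o(1)$.
Consider the seminorm $\|T\|^2=n^{-2H}\sum_{i,i'}T_iT_{i'}\gamma(i-i')$.
The covariances of $T_i(\omega)$ tend to zero by mixing, so $E\|T(\omega)-\theta\|^2\to0$.
Since $\|1\|\to1$ and $\Lambda\to0$, we get $\sum w_j\to1$ in probability.

The probability that a high chain is resampled in the window, or that a high layer is clipped there, is at most
\[
n\sum_{j\text{ high}}\bigl(e^{-j^2}+2\exp(-2^{j(1-H)/2}/C)\bigr)=n^{-\infty}.
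\]
Outside this event, $\bar f(\omega_s)=\bar f^*+\xi$.

Since $1<p<2$, inequality (\ref{masstail}) gives
\[
\int_{M\le\zeta}M^2d\lambda\le C\zeta^2n^{-\eta},\qquad\int_{M>\zeta}M\,d\lambda\le C\zeta n^{-\eta}.
\]
The second integral bounds the change in the means of $\sum f_i^0$ and $\sum T_i$ caused by deleting the big bursts.
By (P2), these sums are within $\zeta\ln n=o(n)$ of $nr$ and $n\theta$, respectively, with overwhelming probability.

Given $\omega_s$ and the chains, the low layers contribute to $\bar f^*$ a sum of bounded centred variables with range of dependence at most $2n^\delta$.
Split it into $O(n^\delta)$ sums of independent variables and apply Hoeffding's inequality.
The contribution is at most $n^{1/2+\delta}\le\zeta$ in absolute value, with overwhelming probability.
This proves the first two inequalities in (\ref{good}).

For $j=\lceil\log_2n\rceil+1$ we have $\gamma_j(d)\ge\gamma_j(0)/2$ whenever $|d|\le n$.
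The second inequality therefore gives $w_j\ge1/C$.
The last inequality follows from the lower tail bound in (\ref{tau}), applied to this layer.
\end{proof}

\begin{lemma}[The $q$-Gaussian centre]
\label{lem:centre}
We have $P(V>t)\le Ct^{-\nu/2}$ for all $t>0$. If $\mathcal E$ denotes the event (\ref{good}) and $x=y/n^H$, then
\[
E\bigl[\nn_V(x);\mathcal E\bigr]=(\chi_n+o(1))\,\G(x).
\]
\end{lemma}

\begin{proof}
First fix the weights. Given all the $e_j(1)$, each pair $(\tau_{j^*},U_{j^*})$ has the law of $(\tau,U)$.
Choose numbers $a_j$ with sum one, proportional to the square root of the geometric bound on $w_j$. Then
\begin{equation}
P(V>t)\le\sum_jP(w_j\sigma_j^2>a_jt)\le Ct^{-\nu/2}\sum_j(w_j/a_j)^{\nu/2}\le Ct^{-\nu/2},
\label{Vtail}
\end{equation}
and this also holds conditionally on the $e_j(1)$.
For $x\ne0$, Fubini's theorem gives
\begin{equation}
E\,\nn_V(x)=\frac1{|x|}\int_0^\infty\partial_t\nn_t(1)\,P(V>tx^2)\,dt ,
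\label{mixture}
\end{equation}
and $|\partial_t\nn_t(1)|\,t^{-\nu/2}$ is integrable.
If $\sum w_j\ge1/C$, Jensen's inequality gives $EV^{-1}\le C$.
These bounds show that $E\,\nn_V(x)\le C\G(x)$ for all such weights.
By the Cauchy-Schwarz inequality, they also allow us to replace $\mathcal E$ by $\{\sum w_j\ge1/C\}$ at a cost of $n^{-\infty}$.
By bounded convergence, it now suffices to treat deterministic weights with $\sum w_j\to1$.

Call $j$ \textit{near} if $|j-\log_2n|\le K$, and let $w$ be the total near weight.
Then $w\to1$ as $n\to\infty$ and then $K\to\infty$.
The other layers satisfy (\ref{Vtail}) with a constant that tends to zero as $K\to\infty$.
The event that $e_j(1)=1$ for some near $j$ has probability $O(K/\ln n)$, so it contributes $o(1)\,t^{-\nu/2}$ to $P(V>t)$.
Off that event all near layers share one pair $(\tau,U)$.
Their contribution to $V$ then lies between the two values $w\min\{\tau,4^{j_\pm U}\}$, where $j_\pm=\log_2n\pm K$.

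If $x$ stays bounded, this shows that $V$ converges in law to $\tau$.
Also $\chi_n\to1$, and the claim follows from $EV^{-1}\le C$.
If $|x|\to\infty$, then for fixed $t>0$,
\[
P\bigl(w\min\{\tau,4^{j_\pm U}\}>tx^2\bigr)=P(\tau>tx^2/w)\,\chi\left(\frac{\ln(tx^2/w)}{j_\pm\ln4}\right)=P(\tau>tx^2/w)\,(\chi_n+o(1)).
\]
Letting $K\to\infty$ and using the power tail of $\tau$, we obtain $P(V>tx^2)=(\chi_n+o(1))P(\tau>tx^2)$.
Dominated convergence in (\ref{mixture}), compared with the same formula for $\tau$, proves the claim.
Passing to subsequences reduces the general case to these two.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

Since $k_n$ is arbitrary and $\Lambda\to0$, by (\ref{expansion}) it suffices to prove
\begin{equation}
\frac{Q_0(k)}{b_n(k)}=\chi_n+o(1),\qquad\sum_{J\ge2}\frac{Q_J(k)}{J!}=o(b_n(k)),\qquad\frac{Q_1(k)}{b_n(k)}=1-\chi_n+o(1).
\label{three}
\end{equation}
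We may pass to subsequences freely.

\textit{Step 1: no big burst.}
Evaluate $f_i$ at $\omega_s$, and put $v=\sum f_i(1-f_i)$ and $v^*=\sum f_i^*(1-f_i^*)$.
Both $f_i^*$ and $1-f_i^*$ are at least $T_i/C$, so $v^*\asymp n$ on $\mathcal E$.
Clipping gives $|v-v^*|\le Cn^{1-\delta(1-H)/2}$.
Let $d=\sqrt n\ln n$. Apply (P1) when $|k-\bar f|\le d$ and Hoeffding's inequality otherwise. On $\mathcal E$ this yields
\[
P\bigl(S_n(\omega_s)=k\mid\omega_s,W\bigr)=(1+o(1))\,\nn_{v^*}(k-\bar f)+O(d/n)\,\nn_{d^2}(k-\bar f)+n^{-\infty},
\]
with deterministic error bounds.
Replace $\bar f$ by $\bar f^*+\xi$ and integrate over $\xi$ given $\mathcal F$.
Both Gaussian terms take the form $\nn_{\Sigma^2+O(d^2)}(y+O(\zeta\ln n))$.

If $\Sigma\ge Y/\ln n$, this expression equals $(1+o(1))\nn_{\Sigma^2}(y)$, because $d/Y$ and $\zeta/Y$ decay like powers of $n$.
If $\Sigma<Y/\ln n$, then (\ref{good}) forces $Y=|y|$, and both this expression and $\nn_{\Sigma^2}(y)$ are $n^{-\infty}$.
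Lemma \ref{lem:centre} therefore gives
\[
Q_0(k)=(\chi_n+o(1))\,n^{-H}\G(y/n^H).
\]
Whenever $\chi_n>0$ we have $|y|\le n^{H+2\varepsilon}=o(n)$. Thus (\ref{centre}) proves the first part of (\ref{three}).

\textit{Step 2: several big bursts.}
For any configuration $\omega'$ put $\Phi(\omega')=(1+|k-\bar f(\omega')|)^{-1}$.
By (P1), $P(S_n(\omega')=k\mid\omega',W)\le2\Phi(\omega')$. We claim that
\begin{equation}
\int_{M>\zeta}\Phi(\omega'+B)\,\lambda(dB)\le C\min\{\Lambda_1,\Lambda_2\}\,(\ln n)\,\Phi(\omega').
\label{smooth}
\end{equation}
For fixed $(t,L,c)$, the sum $\bar f(\omega'+B)$ is affine in $u$, with a slope $x_1$ satisfying $|x_1|\le n$.
For real $x_0$ and $0<b\le1$,
\[
\frac1b\int_0^b\frac{du}{1+|x_0+x_1u|}\le\frac{C\ln n}{1+|x_0|}.
\]
This is immediate if $|x_0|\le1$ or $|x_1|b\le|x_0|/2$.
Otherwise the left side is at most $2\ln(1+n)/(|x_1|b)\le4\ln(1+n)/|x_0|$.

On the big bursts, the factor $u^{-1-p'}$ in (\ref{dominate}) equals $\max\{u,\zeta/\ell\}^{-1-p'}$.
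The latter function is nonincreasing on $(0,1]$.
It is therefore a mixture of uniform densities on intervals $(0,b]$, with total mass at most $C(\ell/\zeta)^{p'}$.
Integrating over $t$ and $L$ as in (\ref{masstail}) proves (\ref{smooth}).

Next, the Gaussian law of $\xi$ gives
\begin{equation}
E\bigl[(1+|k-\bar f^*-\xi|)^{-1}\mid\mathcal F\bigr]\le C\ln(2+\Sigma)/\Sigma .
\label{gauss}
\end{equation}
On $\mathcal E\cap\{\Sigma<Y/\ln n\}$, we instead have $|k-\bar f^*-\xi|\ge Y/2$ with overwhelming probability.
Hence $E\Phi(\omega_s)\le C(\ln n)^2/Y$. Iterating (\ref{smooth}) gives
\[
\sum_{J\ge2}\frac{Q_J(k)}{J!}\le C\Lambda_1\Lambda_2\frac{(\ln n)^4}Y\le Cn^{\nu\delta-\eta}(\ln n)^4\,\frac{z^{-\nu}}Y=o(b_n(k)).
\]

\textit{Step 3: one big burst.}
Suppose first that $z^\nu\le n^{\eta/2}$. Since $\eta/(2\nu)<\varepsilon$, we have $\chi_n=1$.
Step 2 gives $Q_1(k)\le Cn^{-\eta}(\ln n)^3/Y=o(b_n(k))$, as required.

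Now suppose that $z^\nu>n^{\eta/2}$, so that $Y=|y|$.
Lemma \ref{lem:centre} gives $P(\Sigma>\zeta)\le C\Lambda_1\to0$.
By (\ref{smooth}) and (\ref{gauss}), the event $\{\Sigma>\zeta\}$ contributes to $Q_1(k)$ at most
\[
C\Lambda_1^2\frac{(\ln n)^2}\zeta\le Cn^{(2\nu+1)\delta-\eta/2}(\ln n)^2\,\frac{z^{-\nu}}Y=o(b_n(k)).
\]
On $\{\Sigma\le\zeta\}$ we have $|S_n(\omega_s)-nr|\le4\zeta\ln n$, apart from an event of probability $n^{-\infty}$.
We restrict to the event where both inequalities hold. Its probability tends to one.

On this event the added burst must have colour $c=\one_{\{y>0\}}$, and it must change exactly $N':=|k-S_n(\omega_s)|\sim|y|$ outcomes.
Write the burst as $(nt,nL,u,c)$, with overlap $s$. This change of variables contributes a factor $n^{-\beta}$.
By (\ref{addone}), the integral over its strength is
\[
I:=\frac{\one_{\{N'\le N\}}}{N+1}\,\tilde E\bigl[\rho_c(\tilde u)\,h(nL,\tilde u)\,\one_{\{\tilde u\ell>\zeta,\ nL\ge L_0\}}\bigr],
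\]
where $\tilde E$ integrates over $\tilde u\sim\mathrm{Beta}(N'+1,N-N'+1)$.
As $N'\to\infty$, the ratio $\tilde uN/N'$ tends to one in probability and has bounded negative moments of every fixed order, uniformly in $N\ge N'$.

Put $u_n=y/(n(c-r))\in(0,1]$, and pass to a subsequence with $u_n\to u_*\in[0,1]$.
If $I\ne0$, then $N'\le N\le ns+1$, so $N\le2ns$. It follows that
\[
n|c-r|\,u_n^{1+\nu}I\le Cs^\nu .
\]
This bound is $\K$-integrable because $\nu-\beta=H\nu>1$.
For fixed $(t,L)$ with $s>0$, Lemma \ref{lem:one} gives $N'/N\sim u_n/s$ in probability.
Hence $h(nL,\tilde u)-(1-\chi_n)\to0$, and $\tilde u\ell\ge\tilde uN\sim|y|$ exceeds $\zeta$. For $s\ne u_*$ we conclude that
\begin{equation}
n|c-r|\,u_n^{1+\nu}I-(1-\chi_n)\,s^\nu\tilde\rho_c(u_*/s)\,\one_{\{s\ge u_*\}}\longrightarrow0\quad\text{in probability}.
\label{pointwise}
\end{equation}

The value $s=u_*$ is $\K$-null unless $u_*=1$.
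If $s=u_*=1$, then for almost every $(t,L)$ the burst covers the whole window.
By Lemma \ref{lem:one}, with probability tending to one $N$ counts all window sites with outcome $1-c$.
Then $N'\le N$ simply because $0\le k\le n$. So (\ref{pointwise}) holds in this case too.

By (\ref{inversion}) and dominated convergence,
\[
\int_{s\ge u_*}s^\nu\tilde\rho_c(u_*/s)\,\K(ds)=\lim_{n\to\infty}u_n^{1+\nu}g_c(u_n)>0 .
\]
Integrating (\ref{pointwise}) therefore yields
\[
Q_1(k)=(1-\chi_n+o(1))\,\frac{n^{-1-\beta}g_c(u_n)}{|c-r|}=(1-\chi_n+o(1))\,A\,n^{-1-\beta}D(k/n)^{-m}.
\]
Together with (\ref{tail}), this completes the proof of (\ref{three}). \qed

\section{The Critical Index for the $q$-Binomial Distribution}
\label{sec:critical}

It remains to decide when $\Delta^{-m}dx$ is admissible.
On either side of $r$, in the coordinate $u$, the function $\Delta$ is a positive multiple of
\[
d_v(u):=1-(1-u)^a-\frac{(1+vu)^a-1}v .
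\]
Here $v=(1-r)/r$ on the side $c=1$ and $v=r/(1-r)$ on the side $c=0$.
We also put $d_\infty(u):=1-(1-u)^a$.

\subsection{A Sufficient Condition}

\begin{lemma}
\label{lem:criterion}
Let $g\ge0$ be continuous on $(0,1]$, with $u^{1+p}g(u)$ nonincreasing for some $p\ge1+\beta$. Then $\R_\beta g\ge0$ if either $\beta\le1$ or
\[
(p-\beta)(p-\beta-1)\ge\beta(\beta-1)\left(\frac{\beta-1}{\beta+1}\right)^{p-1}.
\]
\end{lemma}

\begin{proof}
The function $g$ is a mixture of the functions $u^{-1-p}\one_{\{u\le b\}}$ with $0<b\le1$.
The image of such a function under $\R_\beta$ vanishes for $u>b$. For $t=u/b\le1$ it equals
\begin{equation}
u^{-1-p}\left[\frac{(p-\beta)(p-\beta-1)}{p(p-1)}+\frac{\beta(\beta+1)}p\,t^p-\frac{\beta(\beta-1)}{p-1}\,t^{p-1}\right].
\label{power}
\end{equation}
For $\beta\le1$ all three terms are nonnegative.
For $\beta>1$ the bracket is smallest at $t=(\beta-1)/(\beta+1)$, where its nonnegativity is the stated condition.
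\end{proof}

\begin{lemma}
\label{lem:moderate}
Let $q<3/2$ and $\beta=m-2$. Then $\R_\beta(d_v^{-m})\ge0$ if $q\ge4/3$ or $v\le9$.
\end{lemma}

\begin{proof}
We have $d_v(0)=d_v'(0)=0$ and
\[
d_v''(u)=a(1-a)\bigl[(1-u)^{a-2}+v(1+vu)^{a-2}\bigr].
\]
If $q\ge4/3$, then $\beta\le1$. By convexity $d_v(u)/u$ increases, so Lemma \ref{lem:criterion} applies with $p=m-1$.

Let $q<4/3$ and $v\le9$. For $0<u<1$,
\[
3ud_v'(u)-4d_v(u)=\frac{u^2}{81}\int_0^9(4t-9)\,d_v''(ut/9)\,dt .
\]
The function $(1+t)^{4/3}d_v''(ut/9)$ is positive and nondecreasing in $t$, because $2-a<4/3$ and $vu/9\le1$.
The factor $4t-9$ changes sign once, from negative to positive.
The integral is therefore at least a positive multiple of
\[
\int_0^9(4t-9)(1+t)^{-4/3}dt=99\cdot10^{-1/3}-45>0 .
\]
Thus $d_v(u)/u^{4/3}$ increases, and we may take $p=4m/3-1$ in Lemma \ref{lem:criterion}.
The left side of its condition exceeds $m^2/9$.
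Since $(\beta-1)/(\beta+1)\le e^{-2/\beta}$ and $p-1\ge4\beta/3$, the right side is at most $m^2e^{-8/3}<m^2/9$.
\end{proof}

\subsection{The Extreme Bias}

\begin{lemma}[Critical index]
\label{lem:critical}
The equation
\begin{equation}
\frac{\Gamma\bigl(\frac2{2-q}\bigr)}{\Gamma\bigl(\frac2{2-q}-\frac{2-q}{q-1}\bigr)}=\frac{\Gamma\bigl(\frac1{2-q}\bigr)}{\Gamma\bigl(\frac1{2-q}-\frac{2-q}{q-1}\bigr)}
\label{qc}
\end{equation}
has exactly one root $q_c$ in $(5/4,4/3)$. Let $\beta=m-2$.
\begin{enumerate}
\item[(i)] If $q_c\le q<3/2$, then $\R_\beta(d_v^{-m})\ge0$ for every $v\in(0,\infty)$.
\item[(ii)] If $1<q<q_c$, then $\R_\beta(d_\infty^{-m})$ is negative somewhere in $(0,1)$.
\end{enumerate}
\end{lemma}

Numerically, $q_c\approx1.2755$.

\begin{proof}
By Lemma \ref{lem:moderate} we may assume $q<4/3$, that is, $\beta>1$.
For $0<v\le\infty$ put $R_v(u)=u^2\R_\beta(d_v^{-m})(u)$ and $\psi_v(u)=(u/d_v(u))^m$.
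The function $\psi_v$ decreases. Let $\pi_v(db)=-\psi_v'(b)\,db+\psi_v(1)\delta_1(db)$.
Formula (\ref{power}) with $p=1+\beta$ gives
\begin{equation}
R_v(u)=\int_{[u,1]}b^{-\beta}\left(\frac{\beta u}b-\beta+1\right)\pi_v(db).
\label{Rv}
\end{equation}

\textit{Reduction to $v=\infty$:}
Write $d_v(u)/u=A_+(u)-A_-(u)$, where
\[
A_+(u)=a\int_0^1(1-tu)^{a-1}dt,\qquad A_-(u)=a\int_0^1(1+tvu)^{a-1}dt .
\]
Both functions are convex, $A_+$ increases, and $A_-$ decreases. On $(0,1)$,
\[
\frac{d\pi_v}{d\pi_\infty}=\left(1-\frac{A_-}{A_+}\right)^{-m-1}\left(1+\frac{|A_-'|}{A_+'}\right),
\]
which is positive and nonincreasing.
At $b=1$ the ratio of the atoms is $(1-A_-/A_+)^{-m}$, which is smaller still.
The integrand in (\ref{Rv}) changes sign at most once as $b$ increases, from positive to negative.
Hence $R_v(u)$ is at least a positive multiple of $R_\infty(u)$.
It therefore suffices to prove that $R_\infty\ge0$ exactly when $q\ge q_c$.

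\textit{Reduction to $u=0$:}
Differentiating (\ref{Rv}) twice gives $R_\infty''=u^{-\beta}\psi_\infty''$.
Since $a-1=-1/m$,
\[
a^m\psi_\infty(u)=\left(\int_0^1(1-tu)^{-1/m}dt\right)^{-m}=1-\frac u2-\frac q{24}u^2+O(u^3).
\]
This is a power mean of negative order of affine functions, so it is concave.
Thus $R_\infty$ is concave, and $R_\infty(1)=1$.
Consequently $R_\infty\ge0$ if and only if $R_\infty(0+)\ge0$.
If $q\le5/4$, then $\beta\ge2$ and $R_\infty''\le-u^{-2}/C$ near zero, so $R_\infty(0+)=-\infty$.

\textit{Evaluation at $u=0$:}
Let $3<m<4$ and $g=d_\infty^{-m}$. By (\ref{Rdef}),
\[
R_\infty(u)=u^2g(u)+\beta(\beta-1)\int_u^1zg(z)\,dz-\beta(\beta+1)\,u\int_u^1g(z)\,dz .
\]
Insert $a^mg(z)=z^{-2-\beta}-\frac12z^{-1-\beta}+O(z^{-\beta})$.
The terms of order $u^{-\beta}$ and $u^{1-\beta}$ cancel.
Hence $R_\infty(0+)$ is $\beta(\beta-1)$ times the Hadamard finite part of $\int_0^1zg(z)\,dz$.
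For an exponent $m'<1$, the substitution $t=(1-z)^a$ gives
\[
\int_0^1z\,d_\infty(z)^{-m'}dz=\frac1a\left[\mathrm B\Bigl(\frac1a,1-m'\Bigr)-\mathrm B\Bigl(\frac2a,1-m'\Bigr)\right].
\]
The finite part is the analytic continuation of this expression, with $a$ fixed, to the noninteger value $m'=m$.
Since $\Gamma(1-m)<0$, the limit $R_\infty(0+)$ has the sign of
\begin{equation}
\frac{\Gamma(2/a)}{\Gamma(z_2)}-\frac{\Gamma(1/a)}{\Gamma(z_1)},\qquad z_i:=\frac ia+1-m .
\label{sign}
\end{equation}

\textit{Uniqueness of the root:}
Recall that $1/a=m/(m-1)$.
As $m$ goes from $3$ to $4$, $z_1$ decreases from $-1/2$ to $-5/3$ and crosses $-1$ at $m=2+\sqrt2$.
Meanwhile $z_2$ decreases from $1$ to $-1/3$ and crosses $0$ at $m=2+\sqrt3$.
So (\ref{sign}) is positive for $m\le2+\sqrt2$ and negative for $m\ge2+\sqrt3$.

Between these two values, all four gamma factors are positive and their arguments decrease with $m$.
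The digamma function is positive at $2/a>2$ and at $z_1\in(-3/2,-1)$.
It is negative at $z_2\in(0,1/2)$ and at $1/a\in(1,\sqrt2)$.
Hence the first ratio in (\ref{sign}) strictly decreases and the second strictly increases.
There is exactly one zero, and it is the root of (\ref{qc}).
\end{proof}

\subsection{Existence and Nonexistence of Generating Trials}

\begin{theorem}[Trials for the $q$-binomial distribution]
\label{thm:main}
Let $1<q<2$.
\begin{enumerate}
\item[(i)] If $q<3/2$ and $1/10\le r\le9/10$, then $b_q(k;n,r)$ is generated by a sequence of trials with bias $r$ that is a factor of an i.i.d. sequence.
\item[(ii)] If $q_c\le q<3/2$, the same holds for every $r\in(0,1)$.
\item[(iii)] If $q<q_c$, then for all $r$ sufficiently close to $0$ or $1$, no stationary binary sequence generates $b_q(k;n,r)$.
\item[(iv)] If $q\ge3/2$, then for every $r$, no stationary ergodic binary sequence generates $b_q(k;n,r)$.
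\item[(v)] For every $q\in(1,2)$, the linearly normalized law $\hat b_q(k;n,1/2)$ is generated by a sequence of fair trials that is a factor of an i.i.d. sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{prop:form}(i), Lemmas \ref{lem:moderate} and \ref{lem:critical}(i), and Theorem \ref{thm:uniform}.

For (iii), a stationary generating sequence would satisfy $S_n/n\to r$ in probability, and would thus have bias $r$.
Its $(m-2)$-profile would be a positive multiple of $\Delta^{-m}dx$.
By Lemma \ref{lem:critical}(ii), choose $u$ with $\R_{m-2}(d_\infty^{-m})(u)<0$.
As $r\to0$, the function $\Delta^{-m}$ converges to $d_\infty^{-m}$ uniformly on $[u,1]$.
For small $r$, the continuous function $\R_{m-2}(\Delta^{-m}\one_{(r,1]})$ on $(r,1]$ is then negative at $u$.
This contradicts Proposition \ref{prop:general}. Exchanging the two outcomes handles $r$ near $1$.

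For (iv), Proposition \ref{prop:form}(iii) prevents $S_n/n$ from converging in probability to a constant.

For (v), $d_1$ is a power series in $u^2$ with nonnegative coefficients and no constant term.
Hence $u^{1+\nu}d_1(u)^{-m}$ is nonincreasing.
For any regular array, $\nu-\beta=H\nu>\max\{1,\beta\}$, so Lemma \ref{lem:criterion} applies with $p=\nu$.
Proposition \ref{prop:form}(ii) and Theorem \ref{thm:uniform} finish the proof.
\end{proof}

\begin{corollary}[Limit laws and optimal speed]
\label{cor:speed}
For the sequences in Theorem \ref{thm:main}(i) and (ii), $(S_n-nr)/n^{q/(3-q)}$ converges in law to a $q$-Gaussian, and
\begin{equation}
\max_{0\le k\le n}\left|\frac{\ln_qP(S_n=k)}{n^{2-q}}+\frac{D_{2-q}(k/n\|r)}{2-q}\right|\longrightarrow0 .
\label{qLDP}
\end{equation}
For the sequence in (v), $(S_n-n/2)/n^{q/2}$ converges in law to a $q$-Gaussian.

Moreover, let $1<q<3/2$ and $s>2-q$. For all sufficiently small $r$, no sequence of trials with bias $r$ satisfies (\ref{qLDP}) with $n^{2-q}$ replaced by a positive multiple of $n^s$.
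\end{corollary}

\begin{proof}
The limit laws follow from (\ref{centre}).
Equation (\ref{qLDP}) follows from (\ref{exact}), since $C_q^{1-q}=O(n^{H/m})=o(n^a)$.

At speed $n^s$, the sequence would have a $\beta'$-profile proportional to $\Delta^{-m}dx$, where $\beta'=sm-1>m-2$.
Suppose this occurs along a sequence of biases tending to zero.
Proposition \ref{prop:general} then gives $\R_{\beta'}(d_\infty^{-m})\ge0$.
The density in (\ref{kernel}), with exponent $\beta'$ and at a point $t$, is at least $\beta't^{-2-\beta'}$.
So (\ref{inversion}) forces $d_\infty(u)^{-m}\ge u^{-2-\beta'}/C$ near zero.
This contradicts $d_\infty(u)\sim au$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main}(v) also applies when $D(x)=\kappa(x-1/2)^2$.
It therefore gives stationary mixing trials for the discretized $Q$-Gaussian model of Ruiz and Tsallis \cite{RT}.
In their notation $H=1-\gamma$, and the conditions are $1<Q<2$, $0<\gamma<1/2$ and $(1-\gamma)(3-Q)>Q-1$.
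\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For $1<q<3/2$ and $1/10\le r\le9/10$, one stationary mixing sequence of Bernoulli trials has both a $q$-Gaussian limit and the $\alpha$-divergence as its local $q$-logarithmic rate function.
For $q_c\le q<3/2$ this holds at every bias, and the speed $n^{2-q}$ obtained algebraically in Ref.~\onlinecite{SS26} is the fastest power speed for which it can.
For $1<q<q_c$, stationarity rules out the $q$-binomial distribution at extreme biases.
The construction and the obstruction both come from the operator $\R_\beta$, which also describes all power-law large deviation profiles of associated trials.

The results have three limitations.
First, the realization is asymptotic, and we do not know whether the fair-coin $q$-binomial law can be matched exactly for all large $n$.
Second, the process in Theorem \ref{thm:uniform} is built from its target. We do not claim that it is associated, or that $q$-Gaussians attract generic correlated trials.
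Third, for $q<q_c$ we have not determined the exact set of attainable biases.
That would require closing the gap between admissibility and Proposition \ref{prop:general} for sequences that are not associated.

\begin{thebibliography}{99}

\bibitem{SS26} H. Suyari and A. M. Scarfone, ``A constructive approach to $q$-Gaussian distributions: $\alpha$-divergence as rate function and generalized de Moivre-Laplace theorem,'' arXiv:2603.21391 (2026).

\bibitem{SS14} H. Suyari and A. M. Scarfone, ``$\alpha$-divergence derived as the generalized rate function in a power-law system,'' arXiv:1405.2562 (2014).

\bibitem{UTS} S. Umarov, C. Tsallis, and S. Steinberg, Milan J. Math. \textbf{76}, 307 (2008).

\bibitem{Hil} H. J. Hilhorst, ``Central limit theorems for correlated variables: some critical remarks,'' arXiv:0901.1249 (2009).

\bibitem{RST} A. Rodr\'iguez, V. Schw\"ammle, and C. Tsallis, J. Stat. Mech. P09006 (2008).

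\bibitem{HTT} R. Hanel, S. Thurner, and C. Tsallis, Eur. Phys. J. B \textbf{72}, 263 (2009).

\bibitem{HJU} M. G. Hahn, X. Jiang, and S. Umarov, ``On $q$-Gaussians and exchangeability,'' J. Phys. A \textbf{43}, 165208 (2010).

\bibitem{BO} G. B. Bagci and T. Oikonomou, ``A feedback-driven central limit theorem with $q$-Gaussian limits,'' arXiv:2611.20201 (2026).

\bibitem{TW} J.-P. Thouvenot and B. Weiss, ``Limit laws for ergodic processes,'' Stoch. Dyn. \textbf{12}, 1150012 (2012).

\bibitem{RT} G. Ruiz and C. Tsallis, ``Towards a large deviation theory for statistical-mechanical complex systems,'' arXiv:1110.6303 (2011).

\bibitem{RDHB} A. Rebenshtok, S. Denisov, P. H\"anggi, and E. Barkai, ``Infinite densities for L\'evy walks,'' Phys. Rev. E \textbf{90}, 062135 (2014).

\bibitem{VBB} A. Vezzani, E. Barkai, and R. Burioni, ``Single-big-jump principle in physical modeling,'' Phys. Rev. E \textbf{100}, 012108 (2019).

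\bibitem{DVJ} D. J. Daley and D. Vere-Jones, \textit{An Introduction to the Theory of Point Processes}, Vol. I, 2nd ed. (Springer, 2003), Chap. 3.

\bibitem{GG} B. Galerne and Y. Gousseau, ``The transparent dead leaves model,'' Adv. Appl. Probab. \textbf{44}, 1 (2012).

\bibitem{CM} R. Cioczek-Georges and B. B. Mandelbrot, ``A class of micropulses and antipersistent fractional Brownian motion,'' Stochastic Process. Appl. \textbf{60}, 1 (1995).

\bibitem{BC} C. Beck and E. G. D. Cohen, ``Superstatistics,'' Physica A \textbf{322}, 267 (2003).

\bibitem{EPW} J. D. Esary, F. Proschan, and D. W. Walkup, ``Association of random variables, with applications,'' Ann. Math. Statist. \textbf{38}, 1466 (1967).

\bibitem{Pit} J. Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' J. Combin. Theory Ser. A \textbf{77}, 279 (1997). The local estimate is due to Platonov and the rule for the mode to Darroch.

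\bibitem{Wu} L. Wu, ``A new modified logarithmic Sobolev inequality for Poisson point processes and several applications,'' Probab. Theory Relat. Fields \textbf{118}, 427 (2000), Proposition 3.1.

\bibitem{LP} G. Last and M. Penrose, \textit{Lectures on the Poisson Process} (Cambridge University Press, 2017), Theorem 20.4.

\end{thebibliography}

\end{document}
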